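# Metric Entropy of Arbitrary Ellipsoids with an Application to the Sharpness of the Volume Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the metric entropy of every compact ellipsoid in Hilbert space, at every radius, up to a lower-order error with absolute constants. No regularity of the semi-axes is assumed. The answer is a water-filling formula in which using the first $k$ coordinates costs an additional $\ln k$, together with a correction for semi-axes lying just below the radius. In general it is not equivalent to the volume bound $I_1$, which Allard showed to be the leading term under a regularity condition. We prove that the entropy is equivalent to $I_1$ if and only if the logarithm of the semi-axis-counting function is $o(I_1)$. This settles Allard's question of how far that condition can be relaxed. For nearly round ellipsoids, the formula reduces to one scalar equation.

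## 1 Introduction

The metric entropy of a compact set $\mathcal K\subset\ell^2$ is $H(\varepsilon;\mathcal K)=\ln N(\varepsilon;\mathcal K)$, where $N(\varepsilon;\mathcal K)$ is the least number of closed balls of radius $\varepsilon$ that cover $\mathcal K$. We study it for the ellipsoids
$$
\mathcal E_\mu=\Big\{x\in\ell^2:\ \sum_{n\ge1}x_n^2/\mu_n^2\le1\Big\},\qquad \mu_1\ge\mu_2\ge\dots\ge0,\quad \mu_1>0,\quad \mu_n\to0,
$$
where $x_n=0$ whenever $\mu_n=0$. Finite-dimensional ellipsoids are included. Following Allard [1], define the semi-axis-counting function and the type-1 integral by
$$
M_\mu(\varepsilon)=|\{n:\mu_n\ge\varepsilon\}|,\qquad I_1(\varepsilon)=\int_\varepsilon^\infty\frac{M_\mu(u)}u\,du=\sum_n\ln_+\frac{\mu_n}\varepsilon .
$$
Comparing volumes gives $H(\varepsilon;\mathcal E_\mu)\ge I_1(\varepsilon)$. The main entropy theorem of [1], its Theorem 2, states that as $\varepsilon\to0$,
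$$
H(\varepsilon;\mathcal E_\mu)=I_1(\varepsilon)+O\Big(\min\Big\{M_\mu(\varepsilon),\sqrt{M_\mu(\varepsilon)\ln M_\mu(\varepsilon)\ln\varepsilon^{-1}}\Big\}\Big)\sim I_1(\varepsilon). \tag{1}
$$
It assumes a regularity condition (RC), under which $M_\mu$ is equivalent to a $C^1$ function with controlled logarithmic derivative. Whether (RC) is needed is left open in [1].

We remove the hypothesis altogether, which requires changing the leading term. Section 2 defines a quantity $\Phi$ in terms of the semi-axes and shows that $H\sim\Phi$ uniformly over all ellipsoids and radii. Section 3 deduces a necessary and sufficient condition for $H\sim I_1$. Section 4 evaluates $\Phi$ for nearly round ellipsoids, and Appendix A lists examples. The proofs are in Appendices B and C.

**Notation and terminology.** The letter $C$ denotes absolute constants whose values may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $t_+=\max\{t,0\}$ and $\ln_+t=(\ln t)_+$. We always take $0<\varepsilon<\mu_1$, since otherwise one ball suffices. A semi-axis is *long* if it exceeds $\varepsilon$, and $m=m(\varepsilon)$ is the number of long semi-axes. The section of $\mathcal E_\mu$ by the first $n$ coordinates is $\mathcal E^n\subset\mathbb R^n$. Arguments of $H$, $N$ and $I_1$ are omitted when they are clear.

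## 2 Metric Entropy and Penalized Water-Filling

In reverse water-filling [5, Chapter 10], spending a rate $r_i$ on coordinate $i$ multiplies its squared error by $e^{-2r_i}$. We add a charge for the number of coordinates used.

**Definition 1.** For $n\le m$, let
$$
J_n=\sup_{x\in\mathcal E^n}\ \min\Big\{\ln k+\sum_{i\le k}r_i\ :\ 1\le k\le n,\ \ r_i\ge0,\ \ \sum_{i\le k}e^{-2r_i}x_i^2+\sum_{i>k}x_i^2\le\varepsilon^2\Big\}. \tag{2}
$$
For all $n\ge1$, measure the closeness of $\mu_n$ to $\varepsilon$ by
$$
\gamma_n=\frac{|\mu_n^2-\varepsilon^2|}{\max\{\mu_n^2,\varepsilon^2\}},\qquad \ell_n=\ln\frac e{\gamma_n}\in[1,\infty].
$$
Let $K$ be the smallest integer greater than $m$ such that
$$
K\ \ge\ e^{J_n}\Big(1+\frac{\ell_K}{\ell_n}\Big)\quad\text{for all } n\le m, \tag{3}
$$
and set $\Phi=\Phi(\varepsilon)=\ln K$.

The sequence $(\ell_k)_{k>m}$ is non-increasing and tends to $1$. Hence $K$ exists, and every larger integer also satisfies (3).

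**Theorem 2.** *For every compact ellipsoid $\mathcal E_\mu$ and every $\varepsilon\in(0,\mu_1)$, with $\Lambda=2+\Phi$,*
$$
\Phi-C\sqrt{\ln\Lambda\,\ln(m\Lambda)}\ \le\ H(\varepsilon;\mathcal E_\mu)\ \le\ \Phi+5\ln\Lambda+C. \tag{4}
$$
*In particular $|H-\Phi|\le C\sqrt{\Lambda\ln\Lambda}$, and $H\sim\Phi$ along any sequence of ellipsoids and radii for which either quantity tends to infinity.*

*Proof sketch.* For the upper bound, a minimax argument reduces the rate allocations in (2) to a short list, and each is realized by Gaussian centers. For the lower bound, we construct a point missed by any set of too few centers. Its first coordinates are a conditioned Gaussian vector. The others are produced by a Brownian motion that sticks to every constraint it meets. The details are in Appendix B.1. ∎

Without the term $\ln k$, the value of (2) for $n=m$ would be exactly $I_1$. Definition 1 thus makes two corrections to the volume bound.

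- The charge $\ln k$ reflects that fewer than $k$ centers in $\mathbb R^k$ are all orthogonal to a common direction. Different parts of the ellipsoid may use different values of $k$, so this correction is not simply $\ln m$.
- A semi-axis just below $\varepsilon$ forces a covering to contain rescaled coverings of $\mathcal E^n$ at many scales. The ratio $\ell_K/\ell_n$ counts these scales.

Each correction can change the leading term; see Appendix A.

There are simple bounds on $J_m$. Let $S=S(\varepsilon)$ be the unique solution in $(\ln m,\infty)$ of
$$
\sum_{n\le m}\frac{\ln(\mu_n/\varepsilon)}{S-\ln n}=1. \tag{5}
$$

**Lemma 3.** *We have $J_1\le\dots\le J_m\le\Phi$ and*
$$
\max\{I_1,\ln m\}\le S\le J_m\le I_1+\ln m .
$$

*Proof sketch.* Test (2) on the point with $x_n^2$ proportional to $\mu_n^2/(S-\ln n)$; see Appendix C.1. ∎

We close the section with earlier work. Mityagin [15] treats all ellipsoids, but the radii in the upper and lower bounds differ by a constant factor, so the leading term is not identified. Sharp leading terms for regularly decaying semi-axes are due to Donoho [7], Luschgy and Pagès [14], and Allard and Bölcskei [2]. The later application [3] of (1) also assumes regular variation.

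In dimension $d$, Dumer, Pinsker and Prelov [9] and Dumer [8] prove $H\sim I_1$ under growth conditions. A non-asymptotic bound of this type [10, Corollary 1] has a remainder of order $\ln d+\sqrt{m\ln d\,\ln(\mu_1/\varepsilon)}$. In all of these sharp results the leading term is the volume bound.

The charge $\ln k$ is analogous to the linear lower bound of Coxeter, Few and Rogers [6] on the density of ball coverings. Our proof borrows random coverings from Rogers [16], nets from Haussler and Welzl [12], and the sticky walk from the discrepancy method of Lovett and Meka [13].

## 3 Metric Entropy and the Volume Bound

Both corrections are small unless very many semi-axes lie close to $\varepsilon$.

**Corollary 4.** *If $D\ge1$ is an integer with $\mu_{D+1}\le\varepsilon e^{-1/D}$, then*
$$
0\le H(\varepsilon;\mathcal E_\mu)-I_1(\varepsilon)\le\ln D+C\ln\big(2+I_1(\varepsilon)+\ln D\big). \tag{6}
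$$
*Under (RC), the difference is $O(\ln M_\mu(\varepsilon)+\ln\ln\varepsilon^{-1})$ as $\varepsilon\to0$.*

*Proof sketch.* Insert Lemma 3 into (3); see Appendix B.2. ∎

Thus the square root in (1) may be replaced by its logarithm. The alternative bound $O(M_\mu)$ in (1) remains better when $M_\mu$ is bounded or grows extremely slowly.

The lower bound in Theorem 2 gives the exact range of validity of $H\sim I_1$.

**Theorem 5.** *For every compact ellipsoid, the following are equivalent:*

1. *$H(\varepsilon;\mathcal E_\mu)\sim I_1(\varepsilon)$ as $\varepsilon\to0$;*
2. *$\ln M_\mu(\varepsilon)=o(I_1(\varepsilon))$ as $\varepsilon\to0$.*

*If all semi-axes are positive, both are equivalent to*
$$
\frac1{\ln n}\sum_{i\le n}\ln\frac{\mu_i}{\mu_n}\to\infty\quad\text{as } n\to\infty. \tag{7}
$$

*Proof sketch.* Sufficiency follows from (6). If condition 2 fails along a sequence of radii, then $S/I_1$ stays away from $1$ at the radii where $I_1$ has doubled. See Appendix B.3. ∎

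The criterion is much weaker than (RC). For example, let the value $2^{-j}$ occur $2^{2^j}$ times. Then $M_\mu$ is not equivalent to any continuous function, but condition 2 holds because $I_1(\varepsilon)\ge M_\mu(2\varepsilon)\ln2$.

The criterion can also fail. Let the value $e^{-j}$ occur $\lceil\exp I_1(e^{-j})\rceil$ times for each $j\ge0$. This is a valid recursion, since $I_1(e^{-j})$ involves only the larger semi-axes. For this ellipsoid $H\not\sim I_1$.

## 4 Nearly Round Ellipsoids

Theorem 2 also applies when the covering number is only polynomial in the dimension. There the remainder $\ln d$ in the earlier bounds is as large as the entropy itself. For nearly round ellipsoids the answer is given by (5).

**Theorem 6.** *Suppose that $\mu_1\le e^\delta\varepsilon$ and $\mu_{m+1}\le\varepsilon/2$. Then*
$$
|H(\varepsilon;\mathcal E_\mu)-S|\le C\delta^{1/3}S+C\sqrt{(2+S)\ln(2+S)}.
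$$
*In particular, $H\sim S$ whenever $\delta\to0$ and $m\to\infty$.*

*Proof sketch.* Group the coordinates by the size of $\ln n$ and use one rate allocation per group. See Appendix B.4. ∎

To first order in $\ln N$, the covering number therefore solves
$$
\sum_{n\le m}\frac{\ln(\mu_n/\varepsilon)}{\ln(N/n)}=1 .
$$
The volume bound is the solution of the same equation with $\ln N$ in every denominator. The quantity $\ln(N/n)$ is familiar from bounds for $n$-dimensional polytopes with $N$ facets or vertices, such as Gluskin's [11].

We do not know whether the square root in (4) can always be replaced by $\ln\Lambda$. The two have the same order whenever $m\le\Lambda^{O(1)}$.

## A Model Asymptotics

In the table, $\varepsilon=1$, $t>0$ is fixed and $d\to\infty$.

| | Non-zero semi-axes | $I_1\sim$ | $H\sim$ |
|---|---|---|---|
| (i) | $d$ equal to $d^{t/d}$ | $t\ln d$ | $(1+t)\ln d$ |
| (ii) | $\lfloor\sqrt d\rfloor$ equal to $d^{1/\sqrt d}$, and $d$ equal to $d^{1/d}$ | $2\ln d$ | $\frac{7+\sqrt{17}}4\ln d$ |
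| (iii) | one equal to $2$, and $d$ equal to $1$ | $\ln2$ | $\ln d$ |
| (iv) | one equal to $2$, and $d$ equal to $1-e^{-\sqrt d}$ | $\ln2$ | $\frac12\ln d$ |

Items (i) and (ii) follow from Theorem 6. At $S=s\ln d$ with $s>1$, the left side of (5) tends to $t/(s-1)$ in (i), and to $1/(s-\frac12)+1/(s-1)$ in (ii). In (ii) the entropy is equivalent neither to $I_1$ nor to $I_1+\ln m$.

Items (iii) and (iv) follow from Theorem 2 with $m=1$ and $J_1=\ln2$. For large $d$, we have $K=d+2$ in (iii), and $K$ is of order $\sqrt d$ in (iv).

## B Proofs of Main Results

When the radius is fixed, we rescale to $\varepsilon=1$ and write $a_i=\mu_i/\varepsilon$ and $\|x\|_a^2=\sum x_i^2/a_i^2$. Then $\gamma_i=1-a_i^{-2}\le2\ln a_i$ for $i\le m$, and $\gamma_i=1-a_i^2$ for $i>m$. We use the elementary bounds
$$
N\ge e^{I_1},\qquad N\ge m,\qquad N\ge2. \tag{8}
$$
The first compares volumes in $\mathbb R^m$. For the second, fewer than $m$ centers are all orthogonal to some unit vector $v\in\mathbb R^m$, and then $a_mv$ is not covered. The third holds because $a_1>1$.

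For $\alpha\in[0,1)^n$, put
$$
G_\alpha(x)=\sum_{i\le n}\alpha_ix_i^2,\qquad R(\alpha)=-\frac12\sum_{i\le n}\ln(1-\alpha_i).
$$
The function $R$ is convex. Let $\mathcal A_h$ be the compact set of $\alpha\in[0,1)^n$ that, for some $1\le k\le n$, vanish beyond coordinate $k$ and satisfy $\ln k+R(\alpha)\le h$.

In (2) it suffices to consider $\|x\|_a=1$. With $\alpha_i=1-e^{-2r_i}$ and $\gamma=(\gamma_1,\dots,\gamma_n)$, the constraint then reads $G_\alpha(x)\ge G_\gamma(x)$. By homogeneity,
$$
J_n\le h\iff \max_{\alpha\in\mathcal A_h}G_\alpha(x)\ge G_\gamma(x)\ \text{ for all }x\in\mathbb R^n. \tag{9}
$$
Finally, write $\Delta(x,y)=\|x\|^2-\|x-y\|^2=2\langle x,y\rangle-\|y\|^2$.

### B.1 Proof of Theorem 2

The proof uses Lemmas 7–9 of Appendix C.

**The upper bound.** Lemma 3, applied to $\mathcal E^n$, gives $\ln n\le J_n\le\ln K$. Also $a_1=e^{J_1}\le K$. Put $b=\gamma_K/(2K)$, which is positive by (3), and $G(x)=\sum_{i\le m}\gamma_ix_i^2$.

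The origin covers all points of norm at most $1$. Let $x\in\mathcal E_\mu$ with $\|x\|>1$. Then
$$
0<\|x\|^2-1\le\|x\|^2-\|x\|_a^2\le G(x)-\gamma_K\sum_{i\ge K}x_i^2. \tag{10}
$$
It therefore suffices to provide a center $y$ with $\Delta(x,y)\ge G(x)$. Let $n\ge0$ be the number of indices $i\le m$ with $\gamma_i\ge K^{-16}$. There are three cases.

*Case 1: $G(x)\le b$.* By (10), $\sum_{i\ge K}x_i^2\le1/2$, so $x_i^2\ge1/(2K)$ for some $i<K$. One of the centers $\pm e_i/\sqrt{2K}$ has $\Delta(x,y)\ge1/(2K)\ge b$. This case needs at most $2K$ centers.

*Case 2: $G(x)>b$, and $\gamma_ix_i^2\ge K^{-8}G(x)$ for some $i\in(n,m]$.* Then $G(x)\le\sqrt{\gamma_i}\,x_i^2$ and $\sqrt b\le|x_i|\le K$. Let $s\ge0$ be the least integer for which $t=K\gamma_i^{s/2}\le|x_i|$. Then $t\ge\sqrt{\gamma_i}\,|x_i|$, so one of the centers $\pm te_i$ has $\Delta(x,y)\ge t|x_i|\ge G(x)$. Moreover,
$$
s\le1+\frac{\ln(K^2/b)}{\ln(1/\gamma_i)}\le2+\frac{2\ell_K}{\ell_i}.
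$$
By (3), index $i$ needs at most $6(1+\ell_K/\ell_i)\le6Ke^{-J_i}\le6K/i$ centers. This case needs at most $6K\Lambda$ centers in total.

*Case 3: all other points.* The indices in $(n,m]$ contribute at most $K^{-7}G(x)$ to $G(x)$. Hence $n\ge1$ and
$$
G(x)\le(1+\delta)\sum_{i\le n}\gamma_ix_i^2,\qquad \delta=\frac1{K^7-1}\le\frac12e^{-2(J_n+1)}.
$$
By both parts of Lemma 7, there is a fixed list of at most $C\Lambda$ vectors $\alpha\in\mathcal A_{J_n+2}$ such that each of these points satisfies
$$
b<G(x)\le G_\alpha(x)\le K^2
$$
for some $\alpha$ in the list.

Cover $[b,K^2]$ by at most $C(\ell_K+\Lambda)$ intervals of the form $[b',eb']$. For each $\alpha$ and each interval, Lemma 8 supplies at most $Ce^{J_n}\Lambda^3$ centers. Since $\ell_n\le1+16\Phi$, inequality (3) gives $e^{J_n}(\ell_K+\Lambda)\le CK\Lambda$. This case needs at most $CK\Lambda^5$ centers.

Adding the three cases proves the upper bound in (4).

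**Preparation for the lower bound.** Put $\omega=\sqrt{\ln\Lambda\ln(m\Lambda)}$, and fix a covering $Y$ with $N$ centers. Let $K'=m+N+1\le3N$ and $c=\gamma_{K'}$. There is a unit vector $v\in\operatorname{span}(e_{m+1},\dots,e_{K'})$ orthogonal to all of $Y$.

Fix $n\le m$, and put
$$
\eta=\gamma_nN^{-4}/20,\qquad N'=N(1+2\eta;\mathcal E^n).
$$
The parameters of the ellipsoid $\mathcal E^n/(1+2\eta)$ satisfy
$$
\gamma_i\ge\gamma_i':=1-(1+2\eta)^2a_i^{-2}\ge\gamma_i-5\eta\ge(1-N^{-4}/4)\gamma_i .
$$
So all its $n$ semi-axes are long, and $2\le N'\le N$. Let $J'$ be its value of (2).

By (8), (9) and Lemma 3, $J'\le J_n\le2\ln N$. Since $\gamma_i\le(1+N^{-4}/2)\gamma'_i$, Lemma 7(b) and (9) give $J_n\le J'+1$. Lemma 9 now yields
$$
\ln N'\ge J_n-C\omega. \tag{11}
$$

**Counting scales.** Let $0<\rho\le1$ satisfy $c\le\eta\rho^2$. For $u\in\rho\mathcal E^n$, the point $u+\sqrt{(1-c)(1-\rho^2)}\,v$ belongs to $\mathcal E_\mu$. A center $y$ that covers it satisfies
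$$
\|u-y\|^2\le1-(1-c)(1-\rho^2)\le(1+\eta)^2\rho^2 .
$$
Thus the projections of the centers onto $\mathbb R^n$ cover $\rho\mathcal E^n$ with radius $(1+\eta)\rho$.

Projections of norm greater than $3a_1\rho$ can be discarded. Those of norm at most $\eta\rho$ can be replaced by the origin, if the radius is increased to $(1+2\eta)\rho$. Hence at least $N'-1\ge N'/2$ projections have norm in $(\eta\rho,3a_1\rho]$.

Take $\rho=\kappa^s$, where $\kappa=\eta/(3a_1)$ and $s=0,1,\dots$. The resulting intervals are disjoint, and $\rho$ is admissible whenever $c\le\kappa^{2s+2}$. Since $Y$ is finite, we conclude that $c>0$ and
$$
\frac{\ln(1/c)}{2\ln(1/\kappa)}\le\frac{2N}{N'}+1\le\frac{3N}{N'} .
$$
Now $a_1\le N$, and $\ln N\le C\Lambda$ by the upper bound. Therefore $\ln(1/\kappa)\le C\Lambda\ell_n$. Together with (11), this gives
$$
e^{J_n}\Big(1+\frac{\ell_{K'}}{\ell_n}\Big)\le C\Lambda\,e^{J_n}\frac N{N'}\le Ne^{C\omega}\quad\text{for all }n\le m .
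$$
Consequently every integer at least $\max\{K',Ne^{C\omega}\}$ satisfies (3). Hence $\Phi\le H+C\omega$, which is the lower bound in (4). The last assertions of the theorem follow from $\ln m\le\Phi$. ∎

### B.2 Proof of Corollary 4

We have $m\le D$. For $k>D$, we have $\gamma_k\ge1-e^{-2/D}\ge1/(2D)$, and so $\ell_k\le\ln(2eD)$. By Lemma 3, $e^{J_n}\le De^{I_1}$. Thus $K\le De^{I_1}(4+\ln D)$, and (6) follows from (4) and (8).

Now assume (RC), and write $M=M_\mu$. For a finite-dimensional ellipsoid, take $D$ equal to the dimension. Otherwise we use [1, Lemma 15], by which (RC) implies
$$
M(x')\sim M(x)\quad\text{as }x\to0,\qquad\text{where } x'=x\big(1+1/M(x)\big).
$$
Take $x=\mu_{2M(\varepsilon)+1}$. For small $\varepsilon$,
$$
M(\varepsilon)<M(x)/2\le M(x')\le2M(\varepsilon).
$$
Hence $x'<\varepsilon$ and $M(x)\le4M(\varepsilon)$, so $x\le\varepsilon e^{-1/(8M(\varepsilon))}$. We may therefore take $D=8M(\varepsilon)$. The claim follows because $I_1(\varepsilon)\le M(\varepsilon)\ln(\mu_1/\varepsilon)$. ∎

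### B.3 Proof of Theorem 5

On $(0,\mu_1)$ the function $I_1$ is continuous and strictly decreasing, and it tends to infinity at $0$.

**Sufficiency.** Define $\varepsilon'$ by $I_1(\varepsilon')=I_1(\varepsilon)+1$, and put $D=M_\mu(\varepsilon')$. Then $1\le D\ln(\varepsilon/\varepsilon')$, so $\mu_{D+1}<\varepsilon'\le\varepsilon e^{-1/D}$. Condition 2 gives $\ln D=o(I_1(\varepsilon))$, and (6) gives condition 1.

**Necessity.** Suppose that $H\sim I_1$. Since $I_1\le S\le\Phi\sim H$, we have $S\sim I_1$.

Write $I=I_1(\varepsilon)$ and $M=M_\mu(\varepsilon)$; we may assume $M\ge2$. This time define $\varepsilon'$ by $I_1(\varepsilon')=2I$. The increments $\ln_+(\mu_i/\varepsilon')-\ln_+(\mu_i/\varepsilon)$ are non-negative, sum to $I$, and are equal for all $i\le M$. Hence
$$
\sum_{i>M/2}\ln_+(\mu_i/\varepsilon')\ge I/2 .
$$
With $S'=S(\varepsilon')$, equation (5) gives
$$
S'\ge\sum_i\ln_+\Big(\frac{\mu_i}{\varepsilon'}\Big)\Big(1+\frac{\ln i}{S'}\Big)\ge2I+\frac{I\ln(M/2)}{2S'} .
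$$
Since $S'\sim2I$, it follows that $\ln M=o(I)$.

**The sequence form.** The sum in (7) equals $I_1(\mu_n)$, and $M_\mu(\mu_n)\ge n$. So condition 2 implies (7). Conversely, $I_1(\varepsilon)\ge I_1(\mu_n)$ for $n=M_\mu(\varepsilon)$, so (7) implies condition 2. ∎

### B.4 Proof of Theorem 6

Here $\ell_k\le2$ for all $k>m$, so $J_m\le\Phi\le J_m+\ln4$. By Theorem 2 and Lemma 3, it suffices to prove $J_m\le(1+C\kappa)S$, where $\kappa=\delta^{1/3}$. Since $J_m\le2S$, we may assume $\kappa\le1/8$.

For integers $0\le j<1/\kappa$, put
$$
B_j=\{i\le m:\ j\kappa S\le\ln i<(j+1)\kappa S\},\qquad \pi_j=\kappa^2+\sum_{i\in B_j}\frac{\ln a_i}{S-\ln i}.
$$
The sets $B_j$ partition $\{1,\dots,m\}$, and $\sum_j\pi_j\le1+2\kappa$. Define $\alpha^{(j)}_i=(1+2\kappa)\gamma_i/\pi_j$ for $i\in B_j$, and $\alpha^{(j)}_i=0$ otherwise. Then
$$
G_\gamma=\sum_j\frac{\pi_j}{1+2\kappa}G_{\alpha^{(j)}}\le\max_jG_{\alpha^{(j)}} .
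$$
Since $\gamma_i\le2\ln a_i\le2\kappa^3$, we have $\alpha_i^{(j)}\le4\kappa$. Therefore
$$
R(\alpha^{(j)})\le\frac{1+2\kappa}{1-4\kappa}\cdot\frac1{\pi_j}\sum_{i\in B_j}\ln a_i\le\frac{1+2\kappa}{1-4\kappa}(1-j\kappa)S .
$$
Also, $\alpha^{(j)}$ vanishes beyond an index $k$ with $\ln k\le(j+1)\kappa S$. Thus $\alpha^{(j)}\in\mathcal A_{(1+C\kappa)S}$, and (9) finishes the proof. ∎

## C Auxiliary Results

### C.1 Properties of Penalized Water-Filling

*Proof of Lemma 3.* Deleting the last coordinate of a vector in $\mathcal A_h$ gives a vector of the corresponding set in one dimension less. By (9), $J_n$ is therefore non-decreasing in $n$. Inequality (3) gives $J_m\le\Phi$, and the choice $\alpha=\gamma$ gives $J_m\le I_1+\ln m$. We have $S>\ln m$ by definition, and $S\ge I_1$ by (5).

Let $p_i=1/(S-\ln i)$, which increases with $i$, and take $x_i^2=a_i^2p_i/\sum_lp_l$. Suppose $(k,r)$ is feasible for $x$ in (2), and set $r_i=0$ for $i>k$. Then
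$$
0\ge\sum_ip_i\big(a_i^2e^{-2r_i}-1\big)\ge2\sum_ip_i(\ln a_i-r_i)\ge2\Big(1-p_k\sum_ir_i\Big).
$$
Hence $\ln k+\sum_ir_i\ge S$, and so $J_m\ge S$. ∎

**Lemma 7.**

(a) *There are at most $1+\lceil\log_2n\rceil$ vectors $\alpha^{(j)}\in\mathcal A_{J_n+1}$ such that $G_\gamma\le\max_jG_{\alpha^{(j)}}$ on $\mathbb R^n$.*

(b) *If $\alpha\in\mathcal A_h$ and $0\le\delta\le\frac12e^{-2h}$, then $(1+\delta)\alpha\in\mathcal A_{h+1}$.*

*Proof.* (a) For $0\le j\le\lceil\log_2n\rceil$, let $\mathcal C_j$ consist of the $\alpha\in[0,1)^n$ that vanish beyond coordinate $2^j$ and satisfy $R(\alpha)\le J_n-(j-1)\ln2$. These sets are non-empty, compact and convex, and
$$
\mathcal A_{J_n}\subset\bigcup_j\mathcal C_j\subset\mathcal A_{J_n+1}.
$$
Let $\mathcal C$ be the convex hull of their union. By (9), $\max_{\alpha\in\mathcal C}\langle\alpha-\gamma,p\rangle\ge0$ for every probability vector $p$. By the minimax theorem, some $\alpha\in\mathcal C$ dominates $\gamma$ in every coordinate. Write it as a convex combination of vectors $\alpha^{(j)}\in\mathcal C_j$. These vectors have the required property.

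(b) Let $k$ be as in the definition of $\mathcal A_h$. Then $1-\alpha_i\ge e^{-2R(\alpha)}\ge k^2e^{-2h}$, so
$$
1-(1+\delta)\alpha_i\ge(1-\alpha_i)\Big(1-\frac1{2k^2}\Big).
$$
Thus $R$ increases by at most $-\frac k2\ln\big(1-\frac1{2k^2}\big)\le1$. ∎

### C.2 Covering One Scale

We use the net theorem [12, 4] for Euclidean balls, which have VC dimension $k+1$ in $\mathbb R^k$. It states that for every Borel probability measure $Q$ on $\mathbb R^k$ and every $p\in(0,1/2]$, some set of at most $Ckp^{-1}\ln(1/p)$ points meets every closed ball of $Q$-measure at least $p$.

**Lemma 8.** *Let $\alpha\in[0,1)^k$, $R=R(\alpha)$ and $b>0$. There is a set $Y\subset\mathbb R^k$ with $|Y|\le Ck(1+R)^3e^R$ such that every $x$ with $b\le G_\alpha(x)\le eb$ satisfies $\Delta(x,y)\ge G_\alpha(x)$ for some $y\in Y$.*

*Proof.* Let $Q_\theta$ be the centered Gaussian law with independent coordinates of variances $\theta\alpha_i/(1-\alpha_i)$. Let $Q$ be the mixture of these laws in which $\ln\theta$ is uniformly distributed subject to
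$$
\frac{e^{-2R}b}{25(1+R)}\le\theta\le25eb. \tag{12}
$$
The range of $\ln\theta$ has length at most $8(1+R)$.

Fix $x$ as in the statement, and put $X(y)=(\Delta(x,y)-G_\alpha(x))/(2\theta)$. The set $B_x=\{y:X(y)\ge0\}$ is a closed ball that does not depend on $\theta$. Comparing densities shows that $e^{R+X}dQ_\theta$ is the law of the vector with coordinates $\alpha_ix_i+\sqrt{\theta\alpha_i}\,g_i$, where $g$ is standard Gaussian. At this vector,
$$
2X=\varphi(t):=t^2+2t\xi-W,\qquad t=\sqrt{A/\theta},
$$
where
$$
A=\sum_i\alpha_i(1-\alpha_i)x_i^2,\qquad \xi=A^{-1/2}\sum_i(1-\alpha_i)\sqrt{\alpha_i}\,x_ig_i,\qquad W=\sum_i\alpha_ig_i^2 .
$$
Consequently,
$$
Q_\theta(B_x)\ge e^{-R-1}\,\mathbb P\big(1\le\varphi(\sqrt{A/\theta})\le2\big). \tag{13}
$$

We have $e^{-2R}b\le A\le eb$, $\mathbb E\xi^2\le1$ and $\mathbb EW\le2R$. With probability at least $1/2$, both $|\xi|\le2$ and $W\le8R$ hold. On this event, the set $\{t>0:1\le\varphi(t)\le2\}$ is an interval contained in $[1/5,5\sqrt{1+R}]$. The corresponding values of $\theta$ therefore satisfy (12).

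On that interval $t\varphi'(t)\le70(1+R)$, so its logarithmic length is at least $1/(70(1+R))$. Integrating (13) and using Fubini's theorem gives
$$
Q(B_x)\ge\frac{e^{-R-1}}{560(1+R)^2}.
$$
The net theorem now supplies $Y$. ∎

### C.3 The Lower Bound for Long Semi-Axes

**Lemma 9.** *Let $E\subset\mathbb R^n$ be the ellipsoid with semi-axes $a_1\ge\dots\ge a_n>1$, and let $J=J_n$. Then*
$$
\ln N(1;E)\ge J-C\sqrt{\ln(2+J)\,\ln\big(n(2+J)\big)} .
$$

*Proof.* By Lemma 3 and (8),
$$
\ln n\le J,\qquad \sum_i\gamma_i\le2\sum_i\ln a_i\le2J,\qquad \ln N(1;E)\ge J-\ln n .
$$
We may therefore assume that $J$ exceeds a large absolute constant and that $n\ge J^{20}$. Put $\omega=\sqrt{\ln J\ln n}$, so that $4\ln J\le\omega\le\frac14\ln n$.

Suppose that $Y\subset\mathbb R^n$ is a $1$-covering of $E$ with $\ln|Y|\le J-C_1\omega$, where $C_1\ge1$ is an absolute constant chosen below. We construct a point of $E$ that $Y$ does not cover.

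Set
$$
q=\lceil J^4\rceil,\qquad L=\Big\lceil\frac{\ln n}\omega\Big\rceil,\qquad k_j=\big\lceil q(n/q)^{j/L}\big\rceil,\qquad h_j=J-1-\ln k_j\qquad(0\le j\le L).
$$
Then $k_0=q$ and $k_L=n$. Moreover,
$$
L\le J,\qquad L\ln J\le2\omega,\qquad k_1\ge Jq,\qquad k_j\le2e^\omega k_{j-1},\qquad 2\le h_j\le J, \tag{14}
$$
where $h_j\ge2$ follows from $n\le|Y|$. Write $\Gamma(t)=\sum_{t<i\le n}\gamma_i$. Put $\nu_1=q$, $\nu_j=k_{j-1}/2$ for $2\le j\le L$, and $\nu_{L+1}=n$. The numbers $\beta_j=\Gamma(\nu_j)-\Gamma(\nu_{j+1})$ are non-negative.

**Step 1: water levels.** By (9), there is $u\in\mathbb R^n$ with
$$
G_\alpha(u)<G_\gamma(u)\quad\text{for all }\alpha\in\mathcal A_{J-1}. \tag{15}
$$
Put $T=\sum_{i>q}\gamma_iu_i^2$ and, for $r\ge0$,
$$
f(r)=G_\gamma(u)-\max\{G_\alpha(u):\alpha\in[0,1)^q,\ R(\alpha)\le r\}.
$$
The function $f$ is continuous and convex. It is positive on $[0,h_1]$ by (15). Define
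$$
\sigma_j=\min_{0\le r<h_j}\frac{f(r)}{2(h_j-r)}\qquad(1\le j\le L).
$$
These minima are attained, and $0<\sigma_1\le\dots\le\sigma_L$. We claim that
$$
\sum_{q<i\le k_j}(u_i^2-\sigma_j)_+\le2J\sigma_j. \tag{16}
$$

To see this, let $r$ attain the minimum and put $r'=h_j-r$. Let $A=\{i:q<i\le k_j,\ u_i^2>\sigma_j\}$, which we may assume non-empty. Take the maximizer in the definition of $f(r)$, and extend it by $\alpha_i=2r'/(|A|+2r')$ on $A$ and by zero elsewhere. This increases $R$ by at most $r'$, so the extended vector lies in $\mathcal A_{J-1}$. By (15),
$$
\frac{2r'}{|A|+2r'}\sum_{i\in A}u_i^2<f(r)=2r'\sigma_j .
$$
Since $r'\le J$, this proves (16).

Apply (16) on each block $(k_{j-1},k_j]$ and sum by parts, with $\sigma_0=0$. This gives
$$
T\le\sum_{j=1}^L(\sigma_j-\sigma_{j-1})\big(\Gamma(k_{j-1})+2J^2\gamma_{k_{j-1}}\big).
$$
For $j\ge2$ the last factor is at most $\Gamma(\nu_j)$, because $k_{j-1}\ge4J^2$. For $j=1$ it is at most $\Gamma(\nu_1)+1$, because $\gamma_q\le2J/q$. Therefore
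$$
T\le\sigma_1+\sum_j\beta_j\sigma_j. \tag{17}
$$

We now raise the levels slightly to gain a margin. Put $\eta=1/(4J)$, $\theta_0=0$, and
$$
\theta_j=\min_{0\le r<h_j-1}\frac{f(r)+\eta T}{2(h_j-1-r)}\qquad(1\le j\le L).
$$
The $\theta_j$ are non-decreasing, $\theta_j\ge(1+4\eta)\sigma_j$, and $T\le8J^2\theta_1$. Put
$$
\Theta=\sum_j\beta_j\theta_j=\sum_j(\theta_j-\theta_{j-1})\Gamma(\nu_j)>0,\qquad \tau=(1-\eta)\Theta .
$$
Since $1+\eta\le(1-\eta)(1+4\eta)$, inequality (17) gives
$$
(1+\eta)T\le2\theta_1+\tau. \tag{18}
$$

The convex function $f(r)+\eta T-2\theta_j(h_j-1-r)$ is non-negative on $[0,h_j-1]$ and vanishes at some $r<h_j-1$. It is therefore non-negative for all $r\ge0$. Taking $r=R(\alpha)$ shows that, for every $\alpha\in[0,1)^q$,
$$
(1+\eta)T+\sum_{i\le q}(\gamma_i-\alpha_i)u_i^2\ge2\theta_j\big(h_j-1-R(\alpha)\big). \tag{19}
$$
In particular, take $j=1$ and $\alpha_i=1-a_i^{-2}/2$, for which $R(\alpha)\le J+q/2$. This yields
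$$
\sum_{i\le q}u_i^2/a_i^2\le(32J^2+4J+2q)\theta_1\le4q\theta_1. \tag{20}
$$
All these relations are homogeneous in $u$. We rescale $u$ so that $n\theta_L=1+3J^{-2}$.

**Step 2: the first $q$ coordinates.** Write $y=(y',y'')\in\mathbb R^q\times\mathbb R^{n-q}$. Let $g$ be a standard Gaussian vector in $\mathbb R^q$, put $\xi_i=u_ig_i$, and define
$$
s_y=\|\xi-y'\|^2-\|\xi\|_a^2+\tau,\qquad Z_j=\sum_{y\in Y}e^{-s_y/(2\theta_j)}\qquad(1\le j\le L).
$$
For $i\le q$, put $\alpha_{ji}=(1-\theta_j/u_i^2)_+$, with value $0$ if $u_i=0$, and
$$
w_{ji}=\frac{(\gamma_i-\alpha_{ji})u_i^2}{2\theta_j}=\frac{\min\{u_i^2,\theta_j\}-u_i^2/a_i^2}{2\theta_j}.
$$
By (20), $\sum_i|w_{ji}|\le3q$. For every real $y_i$,
$$
\mathbb E\exp\frac{\min\{u_i^2,\theta_j\}\,g_i^2-(u_ig_i-y_i)^2}{2\theta_j}\le\sqrt{1-\alpha_{ji}} .
$$
Indeed, the expectation equals $\sqrt{\theta_j}/|u_i|$ if $u_i^2>\theta_j$, and equals $\exp\big(y_i^2(u_i^2-\theta_j)/(2\theta_j^2)\big)$ otherwise. Multiply over $i$ and use (18) and (19), with $\alpha_j=(\alpha_{ji})_{i\le q}$, to get
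$$
\mathbb E\exp\Big(-\frac{s_y}{2\theta_j}+\sum_iw_{ji}(g_i^2-1)\Big)\le\exp\Big(-R(\alpha_j)-\sum_iw_{ji}-\frac\tau{2\theta_j}\Big)\le e^{2-h_j}. \tag{21}
$$

Apply Lemma 10 below to the span of $w_1,\dots,w_L$ and $(1,\dots,1)$. It gives an event $B$ of probability at least $q^{-C(L+1)}\ge e^{-C\omega}$ on which
$$
\Big|\sum_iw_{ji}(g_i^2-1)\Big|\le1\ \text{ for all } j,\qquad \|g\|^2\le q+1 .
$$
By (21), $\mathbb E\big[\sum_je^{h_j}Z_j\mid B\big]\le L|Y|e^{3+C\omega}$. Fix an outcome in $B$ at which the sum is at most this bound. Then $Z_j\le Le^{4+(C-C_1)\omega}k_j$ for all $j$. By (14), a sufficiently large absolute constant $C_1$ ensures that
$$
Z_j\le J^{-6}k_{j-1}/q\qquad(1\le j\le L). \tag{22}
$$
In particular $Z_1<1$, so every $s_y$ is positive. Also, (20) gives $\|\xi\|_a^2\le8q^2\theta_1\le J^{-3}$. From now on $\xi$ is fixed.

**Step 3: the remaining coordinates.** For $z\in\mathbb R^{n-q}$, indexed by $q<i\le n$, put $G(z)=\sum_{i>q}\gamma_iz_i^2$. Let $\tau'=(1-\eta/2)\Theta$.

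Define a process by $z_0=0$ and $dz_t=\Pi_t\,dW_t$, where $W$ is a standard Brownian motion in $\mathbb R^{n-q}$ and $\Pi_t$ is as follows. Call $y\in Y$ *tight* from the first time at which $\Delta(z_t,y'')=s_y$. Let $\chi$ be the first time at which $G(z_t)=\tau'$. Then $\Pi_t$ is the orthogonal projection onto the vectors perpendicular to all tight $y''$ and, if $t\ge\chi$, also to $\nabla G(z_\chi)$.

The projection changes at most $|Y|+1$ times, so the process is a well-defined continuous martingale. By construction and by convexity of $G$,
$$
\Delta(z_t,y'')\le s_y\ \text{ for all } t \text{ and } y,\qquad G(z_t)\ge\tau'\ \text{ for }t\ge\chi. \tag{23}
$$

*Few centers become tight.* Let $F(t)$ be the number of tight centers at time $t$. A center with $y''=0$ never becomes tight. For any other center, the martingale $\langle z_t,y''\rangle$ has quadratic variation at most $t\|y''\|^2$. By the exponential martingale inequality, $y$ is tight by time $t$ with probability at most
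$$
\exp\Big(-\frac{(s_y+\|y''\|^2)^2}{8t\|y''\|^2}\Big)\le e^{-s_y/(2t)} .
$$
Hence $\mathbb EF(\theta_j)\le Z_j$. By (22) and Markov's inequality, with probability at least $1-J^{-2}$,
$$
F(\theta_j)\le J^{-3}k_{j-1}/q\quad\text{for all }1\le j\le L. \tag{24}
$$
When (24) holds, $F(\theta_1)=0$ and $q+F(\theta_j)\le\nu_j$ for every $j$.

*The process reaches the boundary of $E$.* Put $\rho_t=\|\xi\|_a^2+\|z_t\|_a^2$ and $\zeta=\min\{\theta_L,\inf\{t:\rho_t=1\}\}$. Itô's formula gives
$$
\rho_\zeta=\|\xi\|_a^2+\int_0^\zeta\sum_{i>q}(1-\gamma_i)(\Pi_t)_{ii}\,dt+U,
$$
where $U$ is a stochastic integral with $\mathbb EU^2\le4\theta_L\le8/n$.

Let $\Omega$ be the event that (24) holds and $|U|\le J^{-2}$. Then $\mathbb P(\Omega)\ge1-2J^{-2}$. On $\Omega$, the integrand is at most $n$ and at least
$$
n-q-F(\theta_L)-1-2J\ge(1-2J^{-3})n .
$$
Thus $|\rho_\zeta-n\zeta|\le2J^{-2}$ on $\Omega$. Since $\rho_\zeta\le1$ and $n\theta_L=1+3J^{-2}$, this forces $\zeta<\theta_L$. Therefore
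$$
\rho_\zeta=1\quad\text{and}\quad\zeta\ge(1-5J^{-2})\theta_L\qquad\text{on }\Omega. \tag{25}
$$

*With positive probability, $G$ reaches $\tau'$ in time.* Itô's formula and optional stopping give
$$
\tau'\ge\mathbb E\,G(z_{\min\{\chi,\zeta\}})=\mathbb E\int_0^{\min\{\chi,\zeta\}}\sum_{i>q}\gamma_i(\Pi_t)_{ii}\,dt. \tag{26}
$$
Consider the event $\Omega\cap\{\chi>\zeta\}$ and a time $t\le\zeta$ in $(\theta_{j-1},\theta_j]$. The numbers $1-(\Pi_t)_{ii}$ lie in $[0,1]$ and sum to at most $F(\theta_j)$. Since the $\gamma_i$ are non-increasing, the integrand in (26) is at least $\Gamma(q+F(\theta_j))\ge\Gamma(\nu_j)$.

This lower bound is a non-increasing step function of $t$, with integral $\Theta$ over $[0,\theta_L]$. By (25), the integral in (26) is at least $(1-5J^{-2})\Theta$ on the event considered. Hence
$$
\mathbb P\big(\Omega\cap\{\chi>\zeta\}\big)\le\frac{1-1/(8J)}{1-5J^{-2}}<1-2J^{-2}\le\mathbb P(\Omega).
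$$

**Conclusion.** There is thus an outcome in $\Omega$ with $\chi\le\zeta$. By (25), the point $x=(\xi,z_\zeta)$ satisfies $\|x\|_a=1$. By (23), for every $y\in Y$,
$$
\|x-y\|^2-1=(s_y-\tau)+G(z_\zeta)-\Delta(z_\zeta,y'')\ge\tau'-\tau>0 .
$$
So $Y$ does not cover $x\in E$, a contradiction. ∎

### C.4 Keeping Several Quadratic Forms Near Their Means

Squares, square roots and quotients of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. The proof is an exponential tilting argument.

**Lemma 10.** *Let $q\ge2$, let $g$ be a standard Gaussian vector in $\mathbb R^q$, and let $\Pi$ be the orthogonal projection onto a subspace $V$ of dimension $d\ge1$. Then*
$$
\mathbb P\big(\|\Pi(g^2-\mathbf 1)\|\le1/(5q)\big)\ge q^{-Cd}.
$$

*Proof.* Let $B=\{x:\|\Pi(x^2-\mathbf 1)\|\le1/(5q)\}$ and
$$
\mathcal V=\Big\{v\in\mathbf 1+V:\ \sum_iv_i\le5q,\ \ \min_iv_i\ge1/(80q^3)\Big\}.
$$
Choose a net $\mathcal N\subset\mathcal V$ of radius $1/(2000q^5)$ with $|\mathcal N|\le q^{Cd}$.

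With probability at least $1/2$, we have $\|g\|^2\le4q$ and $\min_i|g_i|\ge1/(4q)$. Fix such a $g$. The function $\sum_i(g_i^2\ln v_i-v_i)$ attains its maximum on $(\mathbf 1+V)\cap(0,\infty)^q$, and the maximizer satisfies $\Pi(g^2/v-\mathbf 1)=0$. Taking the inner product with $v-\mathbf 1\in V$ gives
$$
\sum_i\big(g_i^2/v_i+v_i\big)=\|g\|^2+q\le5q .
$$
Hence $v\in\mathcal V$. A nearest point $v'\in\mathcal N$ satisfies
$$
\|g^2/v'-g^2/v\|\le\frac{5q\cdot80q^3}{2000q^5}=\frac1{5q},
$$
so $g/\sqrt{v'}\in B$. We have shown that
$$
\sum_{v\in\mathcal N}\mathbb P\big(g/\sqrt v\in B\big)\ge\frac12 .
$$

For fixed $v\in\mathcal N$ and $x\in B$, the density of $g/\sqrt v$ relative to that of $g$ at $x$ is
$$
\prod_i\sqrt{v_i}\,e^{-(v_i-1)x_i^2/2}\le\exp\Big(-\frac12\langle v-\mathbf 1,x^2-\mathbf 1\rangle\Big)\le2,
$$
because $v-\mathbf 1\in V$ and $\|v-\mathbf 1\|\le6q$. It follows that $\mathbb P(g\in B)\ge1/(4|\mathcal N|)$. ∎
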